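# On motion-invariant determinantal point processes with nonsymmetric kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Determinantal point processes (DPPs) with a Hermitian kernel are repulsive, and nonsymmetric kernels have been proposed as a way to obtain attraction. We classify all DPPs on $\mathbb R^d$, $d\ge 2$, whose law is stationary and isotropic. The kernel may be any complex measurable function. Apart from the mixtures of two Poisson processes, each such process is the independent superposition of a Poisson process and a Hermitian DPP whose kernel is either radial or, in the plane, a weighted sum of Landau levels. In particular, every ergodic isotropic DPP has a Hermitian kernel and is negatively associated. Attraction remains possible between points with different marks. We find the general form of the kernel of an isotropic coupling, and sharp bounds on the attraction when its spectral density is real, bounded and integrable.

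&nbsp;

A locally trace class Hermitian kernel defines a DPP exactly when its spectrum lies in $[0,1]$ [Mac75, Sos00]. This criterion underlies the stationary isotropic models of spatial statistics [LMR15], all of which are repulsive. Much less is known without symmetry. Lytvynov [Lyt13] found a spectral criterion for $J$-Hermitian kernels, while the general conditions of [Mau15] ask for the positivity of infinitely many determinants. Poinas [Poi24] studied nonsymmetric kernels on finite sets and used them to build attractive couplings. He asked what happens in the continuum, which nonsymmetric DPPs are negatively associated, and how the attraction in a coupling can be controlled.

We address these questions for processes whose law is invariant under rigid motions. The main difficulty is that a symmetry of the law need not be a symmetry of the kernel. For finite matrices, the relation between kernels with the same principal minors is described in [HL84, Loe86, CGGR24]. On general sets it is known for symmetric kernels [Ste21], and for kernels with no vanishing off-diagonal entry or off-diagonal $2\times2$ minor [Man23]. The closest classification that we know of is Krishnapur's [Kri06], extended in [FGHZ26]. It treats invariant DPPs whose kernel is assumed to be Hermitian and holomorphic.

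We state the classification in Section 1. In Section 2 we extend Loewy's theorem on principal minors to measurable kernels. Section 3 proves the classification: kernels outside the scope of that theorem give mixed Poisson processes, the others have a normal form, and positivity forces this form to be Hermitian. Section 4 applies these results to couplings.

## 1. Definitions and main result

### 1.1. Notations and definitions

Throughout, $d\ge2$ and $G$ is the group of maps $x\mapsto Rx+v$ with $R\in SO(d)$ and $v\in\mathbb R^d$. To allow for marks, we work on $E=\mathbb R^d\times[q]$, with the product of the Lebesgue and counting measures. The group $G$ acts on the first factor, and $E=\mathbb R^d$ when $q=1$. We write $|D|$ for the volume of $D$, $N(D)$ for the number of points in $D$, and $B_r$ for the centered ball of radius $r$. In the plane, $x\wedge y=\det(x,y)$.

**Definition 1.1.** A *kernel* is a Borel function $K:E^2\to\mathbb C$. We write $X\sim\mathrm{DPP}(K)$ if the factorial moment measures of the point process $X$ are finite on bounded sets and have densities
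$$\rho_n(x_1,\dots,x_n)=\det\big(K(x_i,x_j)\big)_{i,j\le n}.$$
We call $X$ *motion-invariant* if its law is invariant under $G$.

We assume no continuity, boundedness or trace condition. Recall that the $\rho_n$ determine the law of $X$ if $N(D)$ has an exponential moment for every bounded $D$. The factorial cumulant densities are
$$\kappa_n(x_1,\dots,x_n)=(-1)^{n-1}\sum_{\pi}\prod_{i=1}^nK(x_i,x_{\pi(i)}),\tag{1.1}$$
where $\pi$ ranges over the $n$-cycles of $[n]$. They are universal polynomials in the $\rho_m$, so they are real and inherit the invariance of $X$.

Two kernels are *equivalent* if their determinants $\rho_n$ agree almost everywhere (a.e.) for all $n$. They are *conjugate* if their diagonals agree a.e. and $K'(x,y)=u(x)K(x,y)/u(y)$ a.e., for a Borel function $u:E\to\mathbb C^*$. We set $K^T(x,y)=K(y,x)$ and $K^g(x,y)=K(gx,gy)$. If $X$ is motion-invariant, then each $K^g$ is equivalent to $K$.

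### 1.2. Three families of examples

If $\varphi:\mathbb R^d\to[0,1]$ is radial and integrable, the kernel
$$K_0(x,y)=\int\varphi(\xi)e^{2\pi\mathrm i\,\xi\cdot(x-y)}\,d\xi\tag{1.2}$$
defines a motion-invariant DPP [LMR15].

Now let $d=2$ and $b>0$, and let $L_j$ be the Laguerre polynomials. The functions $\ell_j(x)=\frac b\pi L_j(b|x|^2)e^{-b|x|^2/2}$ form an orthogonal basis of the radial functions in $L^2(\mathbb R^2)$. The kernels $\Pi_j(x,y)=\ell_j(x-y)e^{\mathrm ib\,x\wedge y}$ define mutually orthogonal projections, onto the Landau levels [HH13, Shi15]. Hence
$$K_0=\sum_{j\ge0}p_j\Pi_j,\qquad p_j\in[0,1],\quad\sum_jp_j<\infty,\tag{1.3}$$
defines a DPP. It is motion-invariant because each $K_0^g$ is conjugate to $K_0$. The Ginibre process corresponds to $K_0=\Pi_0$.

In both families we may add a constant $\lambda\ge0$ to the diagonal of the kernel. Since $\det(\lambda I_n+M)=\sum_{S\subset[n]}\lambda^{n-|S|}\det M_S$, this superposes an independent Poisson process of intensity $\lambda$.

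Finally, let $\Lambda\ge0$ take two values $\lambda_1\ne\lambda_2$ and have mean $\rho$. Let $K(x,y)$ equal $\rho-\lambda_1$, $\rho$ or $\rho-\lambda_2$ according to whether the first coordinate of $x$ is smaller than, equal to or larger than that of $y$. Sorting the points by first coordinate gives, a.e.,
$$\det\big(K(x_i,x_j)\big)_{i,j\le n}=\frac{(\rho-\lambda_2)\lambda_1^n-(\rho-\lambda_1)\lambda_2^n}{\lambda_1-\lambda_2}=\mathbb E[\Lambda^n].$$
So the mixed Poisson process with random constant intensity $\Lambda$ is determinantal.

### 1.3. The classification

Our main result is that there are no other examples.

**Theorem 1.2.** *A point process on $\mathbb R^d$, $d\ge2$, is a motion-invariant DPP if and only if it has the law of one of the following:*

*(a) a mixed Poisson process whose intensity takes at most two values;*

*(b) the independent superposition of a Poisson process of constant intensity $\lambda\ge0$ and a DPP with kernel (1.2);*

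*(c) for $d=2$, the independent superposition of such a Poisson process and a DPP with kernel (1.3).*

Sufficiency was shown above, and necessity is proved in Section 3.

**Corollary 1.3.** *For a motion-invariant DPP on $\mathbb R^d$, $d\ge2$, with intensity $\rho$, the following properties are equivalent: it has a Hermitian kernel; it is negatively associated; $\rho_2\le\rho^2$ a.e.; it is mixing; it is ergodic. They fail only for the mixtures of two distinct Poisson processes.*

*Proof.* Such a mixture is not ergodic and has $\rho_2=\rho^2+\operatorname{Var}\Lambda$, so all five properties fail. Every other process in the theorem is of type (b) or (c), and so has a Hermitian kernel. It is negatively associated, since this holds for $\mathrm{DPP}(K_0)$ [Lyo14] and for Poisson processes, and is preserved by independent superposition. Moreover $K_0$ is bounded and tends to $0$ as $|x-y|\to\infty$. The correlation functions of distant groups of points therefore factorize in the limit, which gives mixing. ∎

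In particular, no kernel makes a Thomas or Matérn cluster process determinantal.

Both isotropy and $d\ge2$ are needed. Let $\Lambda(t)$ be a stationary irreducible Markov process on $\{0,\lambda\}$ with mean $\rho$, and put $w(t)=\mathbb E[\Lambda(t)\mid\Lambda(0)=\lambda]>\rho$. For $t_1<\dots<t_n$, subtracting the last row from the others gives
$$\det\big(\rho-w(t_j-t_i)\mathbf 1_{t_j>t_i}\big)=\rho\prod_{i<n}w(t_{i+1}-t_i)=\mathbb E\prod_i\Lambda(t_i),$$
as for the Markov chains of [Bor08]. Evaluating $\Lambda$ at the first coordinate thus gives a Cox process on $\mathbb R^d$ that is stationary, ergodic, attractive and determinantal. On the line it is invariant under all isometries.

## 2. Translating Loewy's theorem into the measurable setting

### 2.1. Cuts and sampled matrices

Let $A$ be a finite or infinite square matrix over a field. Its *graph* has an arc $i\to j$ when $i\ne j$ and $A_{ij}\ne0$. The matrix is *irreducible* if this graph is strongly connected. A *cut* is a partition $(\alpha,\alpha')$ of the indices, each part having at least two elements, such that $A_{\alpha,\alpha'}$ and $A_{\alpha',\alpha}$ have rank at most one.

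**Theorem 2.1** ([Loe86]). *Let $A,A'$ be $n\times n$ matrices over a field, $n\ge4$, with the same principal minors. If $A$ is irreducible and has no cut, then $A'$ is diagonally similar to $A$ or to $A^T$.*

**Definition 2.2.** A Borel set $S\subset E$ is *nontrivial* if $S$ and $S^c$ have positive measure. A kernel is *reducible* if it vanishes a.e. on $S\times S^c$ for some nontrivial $S$. A nontrivial $S$ is a *cut* if, on each of $S\times S^c$ and $S^c\times S$, the kernel is a.e. of the form $u(x)v(y)$. A kernel is *prime* if it is irreducible and has no cut.

To pass from kernels to matrices, take independent points $x_1,x_2,\dots$ with a common positive density on $E$, and set
$$A=\big(K(x_i,x_j)\big)_{i,j\ge1}.$$
We will use the following *sampling principle*. A subset of $E^n$ of positive measure almost surely contains infinitely many tuples of sample points with disjoint sets of indices. A null set almost surely contains no tuple with distinct indices.

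**Proposition 2.3.** *(a) If $K$ is irreducible, then $A$ is almost surely irreducible.*

*(b) If $K$ is prime, then $A$ almost surely has no cut.*

*Proof.* (a) Let $S_x$ be the set of $y$ such that either $K(x,y)\ne0$ or, for some $m$,
$$K(x,z_1)K(z_1,z_2)\cdots K(z_m,y)\ne0$$
for a set of $(z_1,\dots,z_m)$ of positive measure. By Fubini's theorem $K=0$ a.e. on $S_x\times S_x^c$, so $S_x$ is null or conull. Let $Z$ be the set of $x$ for which it is null. Then $K=0$ a.e. on $Z\times E$, so $Z$ has no nontrivial subset and is null. Thus $y\in S_x$ for a.e. $(x,y)$. Conditionally on $x_i$ and $x_j$, the sampling principle gives a path from $i$ to $j$.

(b) We have just seen that almost no row $K(x,\cdot)$ vanishes a.e., and the same holds for columns. Call $x$ and $x'$ twins if their rows are a.e. proportional and so are their columns. This is a measurable equivalence relation on a conull set. Each class is null, since a nontrivial subset of a class would be a cut. So almost surely no two sample points are twins. By the sampling principle, two indices in a finite side of a cut of $A$ would give twins.

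It remains to exclude cuts $(\alpha,\alpha')$ with both sides infinite. By (a), such a cut has indices $a,a'\in\alpha$ and $c,c'\in\alpha'$ with $A_{ac}A_{c'a'}\ne0$. There are countably many choices of these indices. Fix one, condition on the corresponding points, assume $A_{ac}A_{c'a'}\ne0$, and define
$$Q(x,y)=\big|K(x,y)A_{ac}-K(x,x_c)K(x_a,y)\big|+\big|K(y,x)A_{c'a'}-K(y,x_{a'})K(x_{c'},x)\big|.$$
If $Q$ vanished a.e. on $S\times S^c$ with $S$ nontrivial, then $S$ would be a cut of $K$. So $Q$ is irreducible, and by (a) so is its matrix on the remaining sample points. But the cut would force $Q(x_i,x_j)=0$ for all $i\in\alpha$ and $j\in\alpha'$. ∎

### 2.2. A generic resolvent

Zero entries can be removed by inverting with a generic diagonal, an idea from [HL84]. We work in the integral domain $\mathbb C[[t_1,t_2,\dots]]$ and its field of fractions. With $T=\operatorname{diag}(t_1,t_2,\dots)$, define
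$$C=\sum_{m\ge0}(-1)^mA(TA)^m,\qquad H_{ij}=C_{ij}C_{ji}\quad(i\ne j).$$
Thus $C_{ij}$ is a sum over walks from $i$ to $j$, in which each intermediate visit to $l$ contributes a factor $-t_l$. Setting $t=0$ recovers $A$. The $H_{ij}$ are normalized Rayleigh differences, whose factorizations are studied in [AV24].

**Proposition 2.4.** *(a) If $A$ is irreducible, then $C_{ij}\ne0$ for all $i\ne j$.*

*(b) The principal minors of $A$ determine those of $C$, and hence determine $H$.*

*(c) Every cut of $A$ is a cut of $C$.*

*Proof.* A shortest path from $i$ to $j$ is determined by its set of vertices, so its monomial cannot cancel. This gives (a).

It suffices to check (b) and (c) after setting $t_l=0$ for $l>n$, for each $n$. We may then treat all matrices as $n\times n$, with $C=A(I+TA)^{-1}$. For diagonal $U$,
$$\det(I+UC)=\frac{\det(I+(T+U)A)}{\det(I+TA)},$$
which gives (b). For (c), note that $TC=I-(I+TA)^{-1}$, and that inversion preserves the rank of an off-diagonal block. ∎

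### 2.3. Rigidity of prime kernels

**Theorem 2.5.** *Let $K$ be prime. Every kernel $K'$ equivalent to $K$ is conjugate to $K$ or to $K^T$. In each case, the conjugating function is unique up to a constant factor.*

*Proof.* Form $A',C'$ from $K'$ with the same sample. Almost surely $A$ is irreducible, has no cut, and has the same principal minors as $A'$.

Fix $F=[n]$ with $n\ge4$. Say that a partition *splits* $F$ if each side contains at least two elements of $F$. There is a finite $F_0\supset F$ such that no cut of $C_{F_0}$ splits $F$. Otherwise, setting $t=0$ and applying König's lemma would give a cut of $A$. Choose $F_0$ minimal.

We claim that $C_{F_0}$ has no cut at all. Suppose that $(\alpha,\alpha')$ is one. It does not split $F$, so we may assume that $F\subset\alpha'\cup\{a\}$ for some $a\in\alpha$. By minimality, $C_{\alpha'\cup\{a\}}$ has a cut $(\gamma,\gamma')$ that splits $F$, say with $a\in\gamma$. We have $\gamma'\subset\alpha'$, and no off-diagonal entry of $C$ vanishes. So every row of $C_{\alpha,\gamma'}$ is a multiple of row $a$, and every column of $C_{\gamma',\alpha}$ is a multiple of column $a$. Then $(\gamma\cup\alpha,\gamma')$ is a cut of $C_{F_0}$ that splits $F$, a contradiction.

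By Theorem 2.1, $C'_{F_0}$ is diagonally similar to $C_{F_0}$ or to its transpose. Diagonal similarity preserves the cyclic products $C_{i_1i_2}C_{i_2i_3}\cdots C_{i_mi_1}$. Setting $t=0$, we find that $A'_F$ has the cyclic products of $A_F$ or those of $A_F^T$. One alternative holds for infinitely many $n$, hence for all $n$. By the sampling principle, after transposing $K$ if necessary, the cyclic products of $K$ and $K'$ of every length agree a.e.

An irreducible matrix is determined by its cyclic products up to diagonal similarity. Explicitly, $A'_{ij}=u_iA_{ij}/u_j$, where $u_i$ is the ratio of the products of $A'$ and $A$ along any path from $i$ to $1$. This is the only solution with $u_1=1$. By Fubini's theorem we can fix the sample so that the same statement also holds after adjoining two more points $x,y$, for a.e. $(x,y)$. Define
$$u(x)=u_j\,K'(x,x_j)/K(x,x_j),$$
where $j$ is the first index with $K(x,x_j)\ne0$. This function is measurable, and $K'(x,y)=u(x)K(x,y)/u(y)$ a.e.

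The ratio $w$ of two conjugating functions satisfies $w(x)=w(y)$ a.e. on $\{K\ne0\}$. It is constant by irreducibility. ∎

**Corollary 2.6.** *If $X\sim\mathrm{DPP}(K)$ is motion-invariant and $K$ is prime, then $K^g$ is conjugate to $K$ for every $g\in G$.*

*Proof.* Whether $K^g$ is conjugate to $K$ or to $K^T$, the kernel $K^{g^2}$ is conjugate to $K$. All translations and rotations are squares, and they generate $G$. ∎

## 3. Proof of the classification

### 3.1. Kernels that are not prime

In this subsection $q=1$. We first show that the images of a nontrivial set separate any two small clusters.

**Proposition 3.1.** *Let $S\subset\mathbb R^d$ be nontrivial. Let $O$ be the set of $(x,x',y,y')$ for which*
$$\{g\in G:\ gx,gx'\in S\ \text{ and }\ gy,gy'\notin S\}$$
*has positive Haar measure. Then $O$ is open and contains $(x,x,y,y)$ whenever $x\ne y$.*

*Proof.* Measure the displayed set with $e^{-|v|^2}dv\,dR$. The result is continuous in $(x,x',y,y')$, by continuity of translations in $L^1_{\rm loc}$. So $O$ is open.

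If $(x,x,y,y)\notin O$, then $S+w\subset S$ up to a null set for almost every, hence every, $w$ of length $|x-y|$. When $x\ne y$, every vector is a finite sum of such vectors, since $d\ge2$. Then $S$ is invariant under all translations, so it is null or conull. ∎

**Proposition 3.2.** *If $X\sim\mathrm{DPP}(K)$ is motion-invariant and $K$ is not prime, then $X$ is of type (a) in Theorem 1.2.*

*Proof.* Suppose first that $K=0$ a.e. on $S\times S^c$, with $S$ nontrivial. For a.e. tuple $\mathbf x$ and a.e. $g$ we have $\kappa_n(\mathbf x)=\kappa_n(g\mathbf x)$. By (1.1), the right side vanishes when $gx_1\in S$ and $gx_2\notin S$. Proposition 3.1 gives $\kappa_n=0$ a.e. for $n\ge2$, so $X$ is Poisson.

From now on $K$ is irreducible and has a cut $S$. Almost surely, all $H_{ij}$ are nonzero.

*Step 1: almost surely, for all distinct $a,a',c,c'$,*
$$H_{ac}H_{a'c'}=H_{ac'}H_{a'c}.\tag{3.1}$$

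By Fubini's theorem, the following holds almost surely for a.e. $g$. The matrix $(K(gx_i,gx_j))$ has the principal minors of $A$, and its two blocks between $\{i:gx_i\in S\}$ and the complement have rank at most one. By Proposition 2.4(b) and (c), (3.1) therefore holds whenever $(x_a,x_{a'},x_c,x_{c'})\in O$.

For general indices, join $x_a$ to $x_{a'}$ and $x_c$ to $x_{c'}$ by disjoint polygonal arcs $\Gamma$ and $\Gamma'$. This is possible since $d\ge2$. The open set $O$ contains the compact set $\{(x,x,y,y):x\in\Gamma,\ y\in\Gamma'\}$, and the sample is dense. So there are chains of indices $a=a_0,\dots,a_r=a'$ and $c=c_0,\dots,c_s=c'$ with
$$(x_{a_{i-1}},x_{a_i},x_{c_{j-1}},x_{c_j})\in O\quad\text{for all }i,j.$$
Take the ratio of the two sides of (3.1) for each of these quadruples. The product of these ratios telescopes, which proves (3.1).

*Step 2: $\kappa_2$ does not vanish a.e.*

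Let $m\ge2$ be the least length for which the cyclic product of $K$ does not vanish a.e. It is the length of a shortest cycle in the graph of $A$. Suppose that $m\ge3$.

A cycle of length $m$ has no chord, so it is determined by its set of vertices. The series $H_{ij}$ has no term of degree less than $m-2$. Its part $h_{ij}$ of degree $m-2$ is a sum, without cancellation, over the $m$-cycles through $i$ and $j$. Hence $t_l$ occurs in $h_{ij}$ exactly when $l\ne i,j$ and some $m$-cycle contains $i,j,l$.

By Fubini's theorem and the sampling principle, there are two $m$-cycles that differ in exactly one vertex. Write them as $c'\to a\to c\to\cdots$ and $c'\to a'\to c\to\cdots$. Permuting the indices in (3.1) and taking the terms of degree $2m-4$ gives
$$h_{ac}h_{a'c'}=h_{aa'}h_{cc'}.$$
The left side is nonzero and involves $t_{c'}$, while $h_{cc'}$ does not. So some $m$-cycle contains $a,a',c'$. One of the arcs $c'\to a$ and $c'\to a'$ is a chord of this cycle, a contradiction. Thus $m=2$.

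*Step 3: every $\kappa_n$ is a.e. constant.*

This is clear for $n=1$. Setting $t=0$ in (3.1) and using symmetry gives $\kappa_2(x,y)=u(x)u(y)$ for a complex function $u$. Invariance gives $u\circ g=\pm u$, so $u\circ g^2=u$. Hence $u$ is invariant under translations and $\kappa_2$ is a nonzero constant.

Let $n\ge3$, and suppose that $\kappa_2,\dots,\kappa_{n-1}$ are constant. If $i,j\notin J$, the coefficient of $\prod_{l\in J}t_l$ in $H_{ij}$ is $-\kappa_{|J|+2}(x_i,x_j,x_J)$, by (1.1). Extract this coefficient from (3.1), for a set $J$ of $n-2$ other indices. The terms of lower order cancel, and dividing by $\kappa_2$ leaves, a.e.,
$$\kappa_n(x,y,\mathbf z)+\kappa_n(x',y',\mathbf z)=\kappa_n(x,y',\mathbf z)+\kappa_n(x',y,\mathbf z).$$
By symmetry, all mixed differences of $\kappa_n$ vanish a.e. Therefore $\kappa_n(\mathbf x)=\sum_j\psi_j(x_j)$ a.e., for some functions $\psi_j$.

By invariance, $\psi_j\circ g-\psi_j$ is a.e. a constant, and this constant is a homomorphism $G\to(\mathbb C,+)$. It vanishes on elements of order two, and every translation is a product of two half-turns. So each $\psi_j$ is constant.

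*Step 4: identification of $X$.*

The $\rho_n$ are now constants, and the $n$-th moment of $N(B_r)/|B_r|$ tends to $\rho_n$. A subsequential limit in law gives a variable $\Lambda\ge0$ with $\mathbb E[\Lambda^n]=\rho_n$ for all $n$. The identity
$$\det\begin{pmatrix}P&uv^T\\v'u'^T&Q\end{pmatrix}=\det P\,\det Q-\big(u'^T\operatorname{adj}(P)u\big)\big(v^T\operatorname{adj}(Q)v'\big),\tag{3.2}$$
applied to $m$ points of $S$ and $n$ points of $S^c$, shows that the matrix $(\rho_{m+n})_{m,n\ge0}$ has rank at most two. So $\mathbb E[p(\Lambda)^2]=0$ for a nonzero real polynomial $p$ of degree at most two, and $\Lambda$ takes at most two values. The $\rho_n$ grow at most geometrically, so they identify $X$ as the mixed Poisson process with intensity $\Lambda$. ∎

### 3.2. A normal form for prime kernels

Here $q$ is arbitrary. The argument follows Bargmann's treatment of projective representations [Bar54].

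**Proposition 3.3.** *Let $X\sim\mathrm{DPP}(K)$ be motion-invariant, with $K$ prime. After conjugation, a.e.,*
$$K\big((x,i),(y,j)\big)=k_{ij}(x-y)\,e^{\omega(x,y)}.\tag{3.3}$$
*If $d\ge3$, then $\omega=0$ and the $k_{ij}$ are radial. If $d=2$, then $\omega(x,y)=\beta\,x\wedge y$ with $\beta\in\mathbb C$, and there are integers $m_i$ such that rotation by $\theta$ multiplies $k_{ij}$ by $e^{\mathrm i(m_i-m_j)\theta}$.*

*Proof.* *Translations.* We omit the marks from the notation in this part. The a.e. classes of Borel functions $E\to\mathbb C^*$ form a Polish group under local convergence in measure, on which translations act continuously. Let $\widehat G$ be the set of pairs $(v,\sigma)$ such that
$$K(x+v,y+v)=\sigma(x)K(x,y)/\sigma(y)\quad\text{a.e.},$$
with the product $(v,\sigma)(w,\tau)=(v+w,\ \sigma\,\tau(\cdot+v))$. It is a closed subgroup of a Polish semidirect product.

The projection $\widehat G\to\mathbb R^d$ is onto by Corollary 2.6. By uniqueness in Theorem 2.5, its kernel is the central subgroup $\mathbb C^*$ of constants. The open mapping theorem for Polish groups gives $\widehat G/\mathbb C^*\cong\mathbb R^d$. An extension of a Lie group by a Lie group is a Lie group [Gle51], so $\widehat G$ is a Lie group, and all its brackets are central.

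Exponentiate a linear section of the projection of Lie algebras. This gives a continuous family $(v,\sigma_v)\in\widehat G$. By the Baker–Campbell–Hausdorff formula,
$$\sigma_v(x)\sigma_w(x+v)=e^{\omega(v,w)}\sigma_{v+w}(x)$$
for an alternating bilinear map $\omega:\mathbb R^d\times\mathbb R^d\to\mathbb C$. Hence $\tau_v(x)=\sigma_v(x)e^{-\omega(x,v)}$ satisfies
$$\tau_v(x)\tau_w(x+v)=\tau_{v+w}(x).$$
Take a jointly measurable version of $\tau$. For each mark, choose a point $x_0$ at which this identity holds for a.e. $(v,w)$, and set $u(x_0+v)=\tau_v(x_0)$. Then $\tau_w(x)=u(x+w)/u(x)$ a.e. It follows that $u(x)^{-1}K(x,y)u(y)e^{-\omega(x,y)}$ is invariant under translations, which gives (3.3).

*Rotations.* Take $K$ of the form (3.3). For $R\in SO(d)$, let $s(x,i)=s_i(x)$ conjugate $K$ to $K^R$, and put $\delta(x,y)=\omega(Rx,Ry)-\omega(x,y)$. Translate the conjugacy relation by $v$. Uniqueness of conjugating functions gives a constant $c(v)$ with
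$$s_i(x+v)=c(v)e^{\delta(x,v)}s_i(x)\quad\text{a.e., for all }i.$$
Translating by $v$ and $w$ in both orders gives $e^{2\delta(v,w)}=1$, so $\delta=0$. Thus $\omega$ is $SO(d)$-invariant and has the stated form.

Moreover $c$ is a continuous character, say $c(v)=e^{a_R\cdot v}$ with $a_R\in\mathbb C^d$. So $s_i(x)=\chi_i(R)e^{a_R\cdot x}$, where we normalize $\chi_1(R)=1$, and
$$k_{ij}(Rx)=\frac{\chi_i(R)}{\chi_j(R)}\,e^{a_R\cdot x}\,k_{ij}(x)\quad\text{a.e.}$$
By uniqueness, the $\chi_i$ are characters and $a_{RR'}=R'^Ta_R+a_{R'}$. The triples $(R,a_R,\chi(R))$ form a closed subgroup of a Lie group, which projects bijectively onto $SO(d)$. So $a$ and $\chi$ are continuous, again by the open mapping theorem.

Let $\bar a$ be the Haar average of $a_R$. Averaging the relation for $a_{RR'}$ over $R$ gives $a_{R'}=\bar a-R'^T\bar a$. Replacing $k_{ij}(x)$ by $e^{\bar a\cdot x}k_{ij}(x)$ is a conjugation, and it removes the factor $e^{a_R\cdot x}$. Finally, the continuous characters of $SO(d)$ are trivial for $d\ge3$, and are the maps $e^{\mathrm im\theta}$ for $d=2$. ∎

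### 3.3. Positivity forces a Hermitian kernel

We return to $q=1$, with $K$ prime. By Proposition 3.3 we may assume that $K(x,x)=\rho$ and that
$$K(x,y)=k(|x-y|)\,e^{\beta\,x\wedge y}\quad\text{for }x\ne y,$$
the exponential being absent when $d\ge3$. The function $k$ is complex, and does not vanish a.e.

Since $k(|x-y|)^2=\rho^2-\rho_2(x,y)$ is locally integrable, $K$ defines a Hilbert–Schmidt operator $\mathcal K_D$ on $L^2(D)$ for every bounded $D$. The regularized determinant $\det_2$ of such an operator is given by the Fredholm series with zeros on the diagonal [Sim05, Chapter 9]. Expanding $\rho_n$ along its diagonal therefore gives
$$\mathbb E\prod_{x\in X}(1+f(x))=e^{\rho\int f}\det{}_2(I+f\mathcal K_D)\tag{3.4}$$
for bounded complex $f$ supported in $D$. Indeed, the case $f=s\mathbf 1_D$ with $s>0$ shows that $N(D)$ has all exponential moments, and this justifies the expansion for general $f$.

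In the plane, a real $k$ and a real $\beta\ne0$ give a nonsymmetric kernel whose determinants are all real and motion-invariant. The next result shows that such a kernel never defines a point process.

**Proposition 3.4.** *If $d=2$, then $\operatorname{Re}\beta=0$.*

*Proof.* We first show that
$$\|\mathcal K_{B_r}\|=O(r^2)\quad\text{as }r\to\infty.\tag{3.5}$$
The operator commutes with rotations. It is thus the orthogonal sum, over $m\in\mathbb Z$, of its restrictions to the functions $v(s)e^{\mathrm im\theta}$ in polar coordinates. The $m$-th restriction is the compact operator on $L^2([0,r],s\,ds)$ with kernel
$$T_m(s,s')=\int_0^{2\pi}k\big(|s-s'e^{\mathrm i\theta}|\big)\,e^{\beta ss'\sin\theta+\mathrm im\theta}\,d\theta.$$
This kernel is symmetric in $(s,s')$.

Suppose that $\sigma=\|T_m\|>0$. As in Takagi's factorization, there is $v\ne0$ with $T_mv=\sigma\bar v$. Indeed, the antilinear map $Jw=\overline{T_mw}$ satisfies $J^2=T_m^*T_m$. Choose $w\ne0$ with $J^2w=\sigma^2w$, and take $v=Jw+\sigma w$, or $v=\mathrm iw$ if that vector is zero.

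Let $f$ be the radial function $-v/(\sigma\bar v)$ on $B_r$, set to zero where $v=0$. Then $|f|\le1/\sigma$, and $I+f\mathcal K_{B_r}$ annihilates $v(s)e^{\mathrm im\theta}$. So (3.4) vanishes, and
$$1\le\mathbb E\Big|\prod_{x\in X}(1+f(x))-1\Big|\le\mathbb E\,e^{N(B_r)/\sigma}-1.$$
Cover $B_r$ by $M=O(r^2)$ unit squares, and let $N_0$ be the number of points in one of them. Hölder's inequality and stationarity give $\mathbb E\,e^{MN_0/\sigma}\ge2$. Fix $\varepsilon>0$ with $\mathbb E\,e^{\varepsilon N_0}<2$. Then $\sigma\le M/\varepsilon$, uniformly in $m$, which proves (3.5).

Now choose discs $U,V$ with disjoint closures such that $K$ does not vanish a.e. on $U\times V$. Let $c>0$ be the operator norm of this block. Since
$$K(x+v,y+v)=e^{\beta\,x\wedge v}K(x,y)e^{-\beta\,y\wedge v},$$
the block on $(U+v)\times(V+v)$ has norm at least
$$c\,\exp\Big(\inf_{x\in U,\,y\in V}(\operatorname{Re}\beta)\,(x-y)\wedge v\Big).$$
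The two discs are strictly separated by a line. If $\operatorname{Re}\beta\ne0$, this bound grows exponentially as $v$ tends to infinity in a suitable direction. This contradicts (3.5). ∎

*Proof of Theorem 1.2.* By Proposition 3.2 we may assume that $K$ is prime, and of the form above. Write $\beta=\mathrm ib$, with $b=0$ if $d\ge3$. After transposing, we may assume $b\ge0$.

*The kernel is Hermitian.* As $\kappa_2=-k^2$ is real, $k$ is a.e. real or purely imaginary. Suppose that it is imaginary and nonzero on a set of positive measure. We may take this set inside an interval $[r,2r)$. Any three numbers in that interval are the sides of a nondegenerate triangle. So the triples $(x,y,z)$ with all three distances in the set have positive measure. For almost all of them,
$$\kappa_3(x,y,z)=2k(|x-y|)\,k(|y-z|)\,k(|z-x|)\cos\big(b(x\wedge y+y\wedge z+z\wedge x)\big)$$
is not real, which is impossible. Hence $k$ is real and $\mathcal K_D$ is self-adjoint.

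*It is a locally trace class contraction.* Let $\lambda_j$ be the eigenvalues of $\mathcal K_D$. By (3.4),
$$\mathbb E\,(1+s)^{N(D)}=e^{s\rho|D|}\prod_j(1+s\lambda_j)e^{-s\lambda_j}.$$
The left side has no zero for $s>-1$, so $\lambda_j\in[0,1]$. It is at least $1$ for $s>0$, so
$$\sum_j\big(\lambda_j-s^{-1}\log(1+s\lambda_j)\big)\le\rho|D|.$$
The terms are nonnegative, and letting $s\to\infty$ gives $\operatorname{tr}\mathcal K_D\le\rho|D|$. The $\mathcal K_D$ are therefore the compressions of a locally trace class operator $0\le\mathcal K\le I$ on $L^2(\mathbb R^d)$.

*Identification.* If $b=0$, then $\mathcal K$ commutes with translations and rotations. It is a Fourier multiplier with a radial symbol $0\le\varphi\le1$, and $\operatorname{tr}\mathcal K_D=|D|\int\varphi$. Hence $\int\varphi\le\rho$.

If $b>0$, the inequality $\mathcal K^2\le\mathcal K$ gives $\int_{\mathbb R^2}k(|x|)^2dx\le\rho$. We may thus expand $k(|\cdot|)=\sum p_j\ell_j$ in $L^2$. The corresponding kernels converge in Hilbert–Schmidt norm on bounded sets, so $\mathcal K=\sum p_j\Pi_j$. Hence $p_j\in[0,1]$ and $\frac b\pi\sum p_j\le\rho$.

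In both cases $K$ agrees a.e. off the diagonal with a kernel $K_0$ of the form (1.2) or (1.3), and $\lambda=\rho-K_0(x,x)\ge0$. So $X$ has the correlation functions of the superposition in (b) or (c), and they determine its law. ∎

## 4. Application to attractive couplings

### 4.1. The form of an invariant coupling

A DPP on $\mathbb R^d\times[2]$ is a coupling $(X_1,X_2)$ of two DPPs on $\mathbb R^d$. The couplings simulated in [Poi24] are built from four symmetric blocks that are chosen to commute. For $d\ge3$, the next result shows that invariance forces the analogous structure: all four blocks are radial convolutions.

**Proposition 4.1.** *Let $(X_1,X_2)\sim\mathrm{DPP}(K)$ be motion-invariant. Suppose that $X_1$ and $X_2$ are not independent and that neither is of type (a). Then $K$ is conjugate to a kernel as in Proposition 3.3, with $\beta\in\mathrm i\mathbb R$ when $d=2$, and with Hermitian diagonal blocks.*

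*Proof.* By Proposition 3.2 both diagonal blocks are prime. So a set that is a cut of $K$, or that makes $K$ reducible, must be one of the two copies of $\mathbb R^d$ up to a null set. If $K$ were reducible, the correlation functions would factorize and the marginals would be independent.

Suppose that the two copies form a cut. Let $F$ be the sum of a bounded, compactly supported real function over the $m$-tuples of distinct points of $X_1$. Let $F'$ be such a sum over the $n$-tuples of $X_2$. By (3.2), the bilinear form $\operatorname{Cov}(F,F')$ has rank at most one. Writing $F_v,F'_v$ for the translates, we get
$$\operatorname{Cov}(F,F')^2=\operatorname{Cov}(F,F')\operatorname{Cov}(F_v,F'_v)=\operatorname{Cov}(F_v,F')\operatorname{Cov}(F,F'_v).$$
By Corollary 1.3, $X_1$ is mixing, so $F_v\to\mathbb EF$ weakly in $L^2$ as $|v|\to\infty$. The right side thus tends to zero. The correlation functions again factorize, a contradiction.

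So $K$ is prime. We apply Proposition 3.3, and then Section 3.3 to each diagonal block. ∎

### 4.2. The maximal attraction

We now consider convolution kernels with $q$ marks,
$$K\big((x,i),(y,j)\big)=\int\Phi_{ij}(\xi)e^{2\pi\mathrm i\,\xi\cdot(x-y)}\,d\xi,\tag{4.1}$$
where the $q\times q$ matrix function $\Phi$ is real, bounded and integrable, but not necessarily symmetric. Following [Poi24], a matrix is called a *DPP kernel* if it defines a DPP on $[q]$.

**Theorem 4.2.** *If (4.1) defines a point process, then $\Phi(\xi)$ is a DPP kernel for a.e. $\xi$.*

The proof uses the inequality $V(\zeta)\le V(|\zeta|)$ for limiting potentials of power series with nonnegative coefficients, as in [BE15].

*Proof.* Let $\mathcal K$ be the operator with kernel (4.1), and let $P$ be the projection onto $L^2(B_n\times[q])$. For $z\in\mathbb C^q$ put $W=\operatorname{diag}(z_i-1)$, and define
$$F_n(z)=\mathbb E\prod_iz_i^{N_i(B_n)}=\det(I+PW\mathcal KP),\qquad u_n(z)=\frac{\log|F_n(z)|}{|B_n|},$$
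$$\delta_z(\xi)=\det\big(I_q+W\Phi(\xi)\big),\qquad U(z)=\int\log|\delta_z(\xi)|\,d\xi,$$
where $N_i$ counts the points with mark $i$. The trace norm of $P\mathcal KP$ is $O(|B_n|)$, so the $u_n$ are locally uniformly bounded above.

*Step 1: $\limsup u_n\le U$.* Define $\Psi$ by $I+\Psi=(I+W\mathcal K)^*(I+W\mathcal K)$. It is a self-adjoint convolution operator with a bounded integrable symbol $\widehat\Psi$, and $|F_n(z)|^2\le\det(I+P\Psi P)$. Szegő's first limit theorem gives
$$|B_n|^{-1}\operatorname{tr}h(P\Psi P)\longrightarrow\int\operatorname{tr}h(\widehat\Psi(\xi))\,d\xi$$
whenever $h(x)$ is $x$ times a continuous function. For polynomials this follows from $\|P\Psi(I-P)\|_{HS}^2=o(|B_n|)$, and the trace norm bound allows approximation. Take $h(x)=\max(\log(1+x),-M)$ and let $M\to\infty$.

*Step 2: changing one coordinate.* Call $z\in(0,\infty)^q$ *good* if $\operatorname{ess\,inf}\delta_z>0$ and $u_n(z)\to U(z)$. The point $(1,\dots,1)$ is good. Let $z$ be good with $z_i=1$, and let $z(\zeta)$ be obtained by replacing $z_i$ with $\zeta$. We show that $z(r)$ is good for every $r>0$.

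We have $\delta_{z(\zeta)}=\delta_z\cdot(1+(\zeta-1)\lambda)$ for a real, bounded, integrable function $\lambda(\xi)$. Set
$$v_n(\zeta)=u_n(z(\zeta))-U(z),\qquad V(\zeta)=\int\log|1+(\zeta-1)\lambda(\xi)|\,d\xi.$$
The $v_n$ are subharmonic, $\limsup v_n\le V$, and $v_n(1)\to V(1)=0$. The function $V$ is harmonic on the connected open set $\Omega$ formed by $\mathbb C\setminus\mathbb R$ and a small disc around $1$.

By [Hör90, Theorem 4.1.9], every subsequence has a further subsequence that converges in $L^1_{\rm loc}$ to a subharmonic function $v$, with $\limsup v_n\le v$ everywhere and equality a.e. Then $v\le V$ on $\Omega$ and $v(1)\ge V(1)$. By the maximum principle, $v=V$ on $\Omega$.

The coefficients of $F_n$ are nonnegative, so $v_n(\zeta)\le v_n(r)$ for $|\zeta|\le r$. Along our subsequence, this gives
$$V(\zeta)\le\limsup v_n(r)\le V(r)\qquad(\zeta\notin\mathbb R,\ |\zeta|\le r),\tag{4.2}$$
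first for a.e. $\zeta$, and then for all by continuity. In particular $V(r)$ is finite. Taking $\zeta=re^{\mathrm i\theta}$ and $\eta=2r(1-\cos\theta)$, we obtain
$$\int\log(1+\eta\psi_r)\,d\xi\le0,\qquad\text{where }\ \psi_r=\frac{\lambda(\lambda-1)}{(1+(r-1)\lambda)^2}.$$
On $\{0\le\lambda\le1\}$ the function $\psi_r$ is bounded and integrable. On the complement $Y$ it equals $t/(r-t)^2$, where $t=1-1/\lambda>0$. Dividing by $\eta$ and letting $\eta\to0$, Fatou's lemma gives
$$\int_Y\frac{t(\xi)}{(r-t(\xi))^2}\,d\xi<\infty\qquad\text{for every }r>0.$$

Suppose that $|Y|>0$. Choose a compact interval of $(0,\infty)$ whose preimage under $t$ has positive measure. Repeated bisection gives nested intervals of length $O(2^{-j})$ whose preimages have measure at least $c2^{-j}$. At their common point $r$, the integral is at least $c'2^j$ for every $j$, a contradiction.

So $0\le\lambda\le1$ a.e. It follows that $\delta_{z(r)}\ge\min(1,r)\,\delta_z$ and that $V$ is continuous at $r$. By (4.2), $\limsup v_n(r)=V(r)$ along our subsequence. The initial subsequence was arbitrary, so $v_n(r)\to V(r)$ and $z(r)$ is good.

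*Step 3: conclusion.* Changing the coordinates one at a time shows that every $z\in(0,\infty)^q$ is good. Using rational $z$ and continuity, for a.e. $\xi$ the multiaffine polynomial $z\mapsto\delta_z(\xi)$ is nonnegative on the positive orthant. Sending each variable to $0$ or $\infty$ shows that its coefficients are nonnegative. These coefficients are the masses of the determinantal measure with kernel $\Phi(\xi)$. ∎

**Corollary 4.3.** *Let $(X_1,X_2)$ be a DPP with kernel (4.1), and let $\varphi_i=\Phi_{ii}$ be the spectral densities of its marginals. Then*
$$\int\big((\varphi_1+\varphi_2-1)_+-\varphi_1\varphi_2\big)\ \le\ \lim_{r\to\infty}\frac{\operatorname{Cov}(N_1(B_r),N_2(B_r))}{|B_r|}\ \le\ \int\big(\min(\varphi_1,\varphi_2)-\varphi_1\varphi_2\big).$$
*For all radial integrable $\varphi_1,\varphi_2$ with values in $[0,1]$, motion-invariant couplings of this form come arbitrarily close to each bound.*

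*Proof.* By Parseval's identity the limit equals $-\int\Phi_{12}\Phi_{21}=\int(\det\Phi-\varphi_1\varphi_2)$. By Theorem 4.2, $\det\Phi(\xi)$ is the probability of the intersection of two events of probabilities $\varphi_1(\xi)$ and $\varphi_2(\xi)$. This gives both bounds.

To approach the upper bound, take $\Phi_{12}=-\Phi_{21}=\mu\ge0$, where
$$\mu^2=\big(\min(\varphi_1,\varphi_2)-\varphi_1\varphi_2\big)\mathbf 1_{B_n}.$$
Lytvynov [Lyt13] proved that a bounded, locally trace class $J$-Hermitian operator $\mathcal K$ defines a DPP when $0\le\mathcal KP_1+(I-\mathcal K)P_2\le I$, where $P_i$ projects onto mark $i$. Here this operator has the symbol
$$\begin{pmatrix}\varphi_1&-\mu\\-\mu&1-\varphi_2\end{pmatrix}.$$
The symbol lies between $0$ and $I_2$, because $\mu^2\le\min(\varphi_1(1-\varphi_2),\varphi_2(1-\varphi_1))$.

To approach the lower bound, take $\Phi_{12}=\Phi_{21}=\mu\ge0$ with $\mu^2=\min(\varphi_1\varphi_2,(1-\varphi_1)(1-\varphi_2))\mathbf 1_{B_n}$, and use the Hermitian criterion. In both cases let $n\to\infty$. ∎

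Within the class (4.1), the total attraction is thus already maximized by $J$-Hermitian kernels. It is zero whenever one marginal has a projection kernel.

## 5. Discussion and open problems

For a single type of point, isotropy leaves one non-Hermitian possibility, and it is not ergodic. An ergodic determinantal model with attraction must therefore be anisotropic, nonstationary, one-dimensional or marked. Three questions remain.

**Stationary processes.** For prime kernels, the first half of Proposition 3.3 uses only translations. Without rotations, half-spaces can be cuts, as in the Cox process of Section 1.3. Does every stationary DPP still have a kernel of the form (3.3)?

**Other homogeneous spaces.** Section 2 uses no geometry before Corollary 2.6, but Proposition 3.4 relies on polynomial volume growth. We do not know whether the hyperbolic plane carries an invariant ergodic DPP with no Hermitian kernel.

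**Existence of marked processes.** Theorem 4.2 is only a necessary condition, and it assumes a real, bounded, integrable spectral density. It determines the largest total attraction in that class. Which cross-covariance functions can be realized remains open.
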